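# A Complexity Threshold for Geodesic Distance on Stiefel Manifolds, with Consequences for Nonlinear Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonlinear mean shift needs a Riemannian distance and a logarithm for each data point. Subbarao and Meer computed them on the essential manifold by an iteration that also makes sense on other coset manifolds. We determine how far such computations extend to the Stiefel manifolds $\mathbf V_{n,p}$, one of which covers the essential manifold. We use the standard family of metrics with a fixed rational parameter $\beta>0$, where $\beta=1/2$ is canonical and $\beta=1$ is Euclidean. For every $\beta<1$, it is NP-hard to approximate the distance on $\mathbf V_{2p,p}$ to inverse polynomial accuracy. It is also NP-hard to find a logarithm or a geodesic midpoint to within $1/2$ in each entry. Hence one Epanechnikov mean shift step on two data points is NP-hard at bandwidth $4\sqrt p$. For every $\beta\ge1$ and $n\ge2p$, a semidefinite program gives the distance to accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$.

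**Keywords** Mean shift · Stiefel manifolds · Riemannian logarithm · NP-hardness

## 1 Introduction

Mean shift locates the modes of a kernel density by repeated local averaging (Fukunaga and Hostetler 1975; Comaniciu and Meer 2002). Subbarao and Meer (2009) carried it to Riemannian manifolds by averaging the logarithms of the data in a tangent space. To use their method on a new manifold, one must be able to find shortest geodesics there.

For a Grassmann manifold a singular value decomposition suffices. For the essential manifold, Subbarao and Meer take a logarithm in a Lie group, change the coset representative to cancel its vertical part, and repeat. They report that three or four rounds are usually enough. This suggests that coset manifolds of the rotation groups inherit efficient logarithms from the groups.

The Stiefel manifolds of orthonormal $p$-frames in $\mathbb R^n$ are the natural test. The essential manifold is covered by $\mathbf V_{4,2}$, and the same iteration was later studied on $\mathbf V_{n,p}$ by Rentmeesters (2013) and Zimmermann (2017). Other methods, and extensions to a one-parameter family of metrics, appear in Bryner (2017), Zimmermann and Hüper (2022) and Mataigne et al. (2025). They do not guarantee a shortest geodesic between arbitrary endpoints. Mataigne et al. (2024) bound the distance in terms of the Frobenius distance. The Stiefel mean shift of Çetingül and Vidal (2009) avoids geodesics altogether.

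Two related hardness results are known. Distance on a flat torus is the NP-hard closest vector problem (van Emde Boas 1981), but there the instance is encoded in the manifold. Quadratic optimization over Grassmann and Stiefel manifolds is NP-hard (Lai et al. 2025), but there it is encoded in the objective. In our problem the input is just two points.

To our knowledge, the following results are new.

- For every metric parameter $\beta<1$, including the canonical metric, distances, logarithms and midpoints on $\mathbf V_{2p,p}$ are NP-hard to approximate.
- For every $\beta\ge1$, including the Euclidean metric, the distance between arbitrary points can be approximated in polynomial time when $n\ge2p$. The threshold is therefore exact unless P = NP.
- With a suitable initialization, the iteration of Subbarao and Meer always finds a shortest geodesic on the coset manifold for which they proposed it.

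Section 2 describes the manifolds and Sect. 3 recalls nonlinear mean shift. The lower bound is stated in Sect. 4 and the algorithm in Sect. 5. The theorems are proved in the Appendix.

Points of a Stiefel manifold are written in small bold letters. We use $\langle A,B\rangle=\operatorname{tr}A^TB$, the Frobenius norm $\|\cdot\|$, the commutator $[A,B]=AB-BA$, and $\operatorname{sk}A=(A-A^T)/2$.

## 2 Coset Manifolds

### 2.1 Stiefel Manifolds

For $n>p$, the *Stiefel manifold* is
$$\mathbf V_{n,p}=\{\mathbf x\in\mathbb R^{n\times p}:\mathbf x^T\mathbf x=I\}=\mathbf{SO}(n)/\mathbf{SO}(n-p).$$
A matrix $\Delta$ is tangent at $\mathbf x$ when $A=\mathbf x^T\Delta$ is skew-symmetric. For $\beta>0$ define the metric
$$\|\Delta\|_\beta^2=\|\Delta\|^2+(\beta-1)\|A\|^2. \tag{1}$$
The *canonical* metric, inherited from $\mathbf{SO}(n)$, has $\beta=1/2$. The *Euclidean* metric has $\beta=1$ (Edelman et al. 1998). For every $\beta$ the exponential is (Hüper et al. 2021; Zimmermann and Hüper 2022)
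$$\exp_{\mathbf x}(\Delta)=e^{\Omega}\,\mathbf x\,e^{(1-2\beta)A},\qquad \Omega=\Delta\mathbf x^T-\mathbf x\Delta^T+2(\beta-1)\mathbf xA\mathbf x^T. \tag{2}$$

The squared distance $d_\beta^2(\mathbf x,\mathbf y)$ is the least energy $\int_0^1\|Y'\|_\beta^2\,dt$ of a curve from $\mathbf x$ to $\mathbf y$. If $Y$ attains it, we call $Y'(0)$ a *logarithm* $\log_{\mathbf x}(\mathbf y)$ and $Y(1/2)$ a *midpoint*. When there are several, an algorithm may return any of them.

### 2.2 Essential Manifold

Subbarao and Meer use the coset manifold $(\mathbf{SO}(3)\times\mathbf{SO}(3))/\mathbf H$. The subgroup $\mathbf H$ consists of the pairs $(R_z(t),R_z(t+k\pi))$, $k\in\mathbb Z$, where $R_z$ is rotation about the $z$-axis.

Pairs of unit quaternions act on $\mathbb R^4$ by $w\mapsto qw\bar r$, and the stabilizer of a suitable 2-frame is the diagonal circle of $z$-rotations. Hence $\mathbf V_{4,2}$ covers this coset manifold. Up to scale, the quotient metric lifts to the canonical metric.

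Let $(P,Q)$ be the relative rotations between representatives of two points. Let $u_z,v_z$ be the $z$-components of their rotation vectors. Up to conjugation by a $z$-rotation, the iteration of Subbarao and Meer is
$$(P,Q)\leftarrow\big(PR_z(-t),\,QR_z(-t)\big),\qquad t=(u_z+v_z)/2. \tag{3}$$
Write $P=P_0R_z(a)$ and $Q=Q_0R_z(b)$, where the axes of $P_0,Q_0$ lie in the $xy$-plane. Multiplying by an element of $\mathbf H$, we can arrange that $a=-b$ and $|a|\le\pi/4$.

**Theorem 1** *For every pair of points, iteration (3) started with $a=-b$ and $|a|\le\pi/4$ converges to representatives that realize the distance in $(\mathbf{SO}(3)\times\mathbf{SO}(3))/\mathbf H$.*

The original description allows $|a|<\pi/2$, which is not enough. If $P_0=Q_0=I$ and $\pi/4<a=-b<\pi/2$, the iteration stays at representatives that are not closest.

## 3 Nonlinear Mean Shift

Given data $\mathbf x_i$, a convex decreasing profile $k$ and a bandwidth $h$, the kernel density is proportional to $\sum_i k(d^2(\mathbf z,\mathbf x_i)/h^2)$. With $w_i=-k'(d^2(\mathbf z,\mathbf x_i)/h^2)$, one step is
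$$\mathbf m_h(\mathbf z)=\frac{\sum_iw_i\log_{\mathbf z}(\mathbf x_i)}{\sum_iw_i},\qquad \mathbf z\leftarrow\exp_{\mathbf z}(\mathbf m_h(\mathbf z)). \tag{4}$$

Subbarao and Meer state their ascent theorem for $h$ below the injectivity radius. For the canonical metric, ascent does not need this restriction. The curvature is nonnegative, so Toponogov's theorem gives
$$d(\exp_{\mathbf z}\Delta,\mathbf x_i)\le\|\Delta-\log_{\mathbf z}(\mathbf x_i)\|_{1/2}.$$
Thus (4) does not increase $\sum_iw_id^2(\cdot,\mathbf x_i)$, and convexity of $k$ gives ascent at every bandwidth. The obstacle to using large bandwidths is computational.

## 4 Hardness for $\beta<1$

Inputs are matrices with rational entries, and $p$ is part of the input. Hardness is under polynomial time Turing reductions.

**Theorem 2** *Fix a rational $\beta\in(0,1)$. There is a constant $c$ such that each of the following is NP-hard, given $\mathbf x,\mathbf y\in\mathbf V_{2p,p}$ with $d_\beta(\mathbf x,\mathbf y)<4\sqrt p$.*

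1. *Compute $d_\beta(\mathbf x,\mathbf y)$ to within $p^{-c}$.*
2. *Compute some logarithm $\log_{\mathbf x}(\mathbf y)$ to within $1/2$ in each entry.*
3. *Compute some midpoint of $\mathbf x$ and $\mathbf y$ to within $1/2$ in each entry.*

The idea is as follows. When $\beta<1$ and $p$ is even, the cheapest way from $\mathbf x$ to $-\mathbf x$ turns the frame by $\pi$ in $p/2$ orthogonal planes inside its own span. A small displacement of the endpoint selects the planes, but leaves the direction of each turn free. A still smaller displacement rewards prescribed pairs of planes for turning in opposite directions. A shortest geodesic then solves a maximum cut problem.

**Corollary 1** *Fix a rational $\beta\in(0,1)$. On $\mathbf V_{2p,p}$, take two data points, the Epanechnikov profile $k(t)=\max(1-t,0)$ and $h=4\sqrt p$. It is NP-hard to compute, to within $1/2$ in each entry, either the first iterate of (4) from a data point or a global mode of the density.*

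*Proof* Use $\mathbf x,\mathbf y$ from Theorem 2. Both have weight one at $\mathbf x$, so the first iterate is a midpoint. There the sum of the two kernels exceeds one. Both kernels are therefore positive at a global mode, which must minimize $d_\beta^2(\cdot,\mathbf x)+d_\beta^2(\cdot,\mathbf y)$. The minimizers are exactly the midpoints. □

For the Gaussian profile and the single data point $\mathbf y$, we have $\mathbf m_h(\mathbf x)=\log_{\mathbf x}(\mathbf y)$. Evaluating the Gaussian mean shift vector at an arbitrary query point is therefore hard at every bandwidth.

## 5 Computational Details for $\beta\ge1$

**Theorem 3** *Fix a rational $\beta\ge1$ and let $n\ge2p$.*

1. *The squared distance $d_\beta^2(\mathbf x,\mathbf y)$ is a convex function of $\mathbf x^T\mathbf y$.*
2. *Given $\mathbf x,\mathbf y\in\mathbf V_{n,p}$ and $0<\epsilon<1$, one can compute, in time polynomial in the input length and $1/\epsilon$, a tangent $\Delta$ at $\mathbf x$ with*
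$$\|\exp_{\mathbf x}(\Delta)-\mathbf y\|\le\epsilon,\qquad \big|\,\|\Delta\|_\beta-d_\beta(\mathbf x,\mathbf y)\big|\le\epsilon .$$

We replace a discrete path $\mathbf y_0,\dots,\mathbf y_N$ by its Gram matrix $\Gamma$, whose blocks are $\Gamma_{ij}=\mathbf y_i^T\mathbf y_j$. We minimize
$$E(\Gamma)=N\sum_{i=0}^{N-1}\Big(2p-2\operatorname{tr}\Gamma_{i,i+1}+(\beta-1)\|\operatorname{sk}\Gamma_{i,i+1}\|^2\Big) \tag{5}$$
subject to
$$\Gamma\succeq0,\qquad\Gamma_{ii}=I,\qquad\Gamma_{0N}=(1-1/N)\,\mathbf x^T\mathbf y. \tag{6}$$
This program is convex because $\beta\ge1$. The factor $1-1/N$ makes it strictly feasible.

Gram relaxations are standard (Goemans and Williamson 1995), and discrete Stiefel energies go back to Moser and Veselov (1991). Here the relaxation loses nothing as $N\to\infty$. It lets the path use extra dimensions, but by (2) a geodesic never uses more than $2p$. The procedure is shown in Fig. 1.

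> **APPROXIMATE STIEFEL LOGARITHM**
>
> **Given:** $\mathbf x,\mathbf y\in\mathbf V_{n,p}$ and an integer $N$.
>
> 1. Find $\Gamma$ satisfying (6) that minimizes (5) to within $N^{-5}$.
> 2. Set $A=N\operatorname{sk}\Gamma_{01}$ and $B=N(I-\Gamma_{01}^T\Gamma_{01})^{1/2}$.
> 3. Choose $\mathbf q\in\mathbf V_{n,p}$ with $\mathbf x^T\mathbf q=0$, and set $\mathbf z=\exp_{\mathbf x}(\mathbf xA+\mathbf qB)$.
> 4. By an SVD, find an orthogonal $T$ with $T\mathbf x=\mathbf x$ that minimizes $\|T\mathbf z-\mathbf y\|$.
> 5. Return $\Delta=\mathbf xA+T\mathbf qB$.

**Fig. 1** The algorithm for $\beta\ge1$ and $n\ge2p$

## 6 Conclusion

The coset iteration of Subbarao and Meer is globally correct on their coset manifold when initialized as in Theorem 1. Unless P = NP, no polynomial time method extends this guarantee to canonical Stiefel manifolds of all dimensions. In the family (1) with $n\ge2p$, distance becomes tractable exactly at the Euclidean metric.

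Our hard pairs are at distance about $\pi\sqrt{\beta p}$. We make no hardness claim for compactly supported kernels with bandwidth below the injectivity radius. The case $\beta\ge1$, $p<n<2p$ is not settled here, and we have not tried to make Fig. 1 fast in practice.

## Appendix: Proofs

### Proof of Theorem 1

Let $\varphi_P(s)$ be half the squared rotation angle of $P_0R_z(s)$. Quaternion multiplication gives
$$\varphi_P(s)=2\arccos^2\big(c_P|\cos(s/2)|\big)$$
for a constant $c_P\in[0,1]$. This function is even, $2\pi$-periodic and nondecreasing on $[0,\pi]$.

On $(-\pi,\pi)$ its derivative is the $z$-component of the rotation vector, and $0\le\varphi_P''\le1$. Indeed, $s\mapsto P_0R_z(s)$ is a unit speed geodesic, and at angle $r<\pi$ the Hessian of $r^2/2$ has eigenvalues $1$ and $(r/2)\cot(r/2)$. If $c_P=0$, the function is constant and the $z$-component is zero. Define $\varphi_Q$ similarly.

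Put $\gamma=a-b$. By symmetry assume $0\le\gamma\le\pi/2$. Half the squared distance is the minimum of $\varphi_P(s)+\varphi_Q(t)$ over $s,t\in[-\pi,\pi]$ with $s-t\equiv\gamma\pmod\pi$. Every such pair has $|s|+|t|\ge\gamma$. Shrinking $|s|,|t|$ and changing signs shows that this is also the minimum of
$$f(s)=\varphi_P(s)+\varphi_Q(s-\gamma),\qquad 0\le s\le\gamma .$$

Iteration (3) is $s\mapsto s-f'(s)/2$, started at $\gamma/2$. Since $0\le f''\le2$ and $f'(0)\le0\le f'(\gamma)$, this is a continuous nondecreasing map of $[0,\gamma]$ into itself. Its iterates converge monotonically to a zero of $f'$, which minimizes the convex function $f$. □

### Conventions

From now on, $O(t)$ denotes a quantity of norm at most $n^ct$, where $c$ depends only on $\beta$. A parameter is *small* if it is below a suitable inverse power of $n$. Single integrals are over $[0,1]$.

### Proof of Theorem 2

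Let $p$ be even, $n=2p$ and $\mathbf x=\begin{bmatrix}I\\0\end{bmatrix}$. Let $\mathcal J$ be the set of skew-symmetric orthogonal $p\times p$ matrices. For a $p\times p$ matrix $Z$ of operator norm less than one, put
$$C=(I-Z^TZ)^{1/2},\qquad \mathbf u(Z)=\begin{bmatrix}C\\Z\end{bmatrix}.$$
By polar decomposition, every frame with invertible upper block is uniquely $\mathbf u(Z)P$ with $P$ orthogonal. Define
$$\theta=\beta\pi,\qquad s(t)=\frac{\sin\theta t}{\sin\theta},\qquad\lambda=\int s^2s'^2,\qquad\kappa=\theta^2\Big(\int s^4-\beta\Big(\int s^2\Big)^2\Big).$$
The Cauchy–Schwarz inequality and $\beta<1$ give $\kappa>0$.

**Lemma 1** *Let $\varepsilon$ be small and $Z_1=O(\varepsilon)$. Let $X=O(\varepsilon^4)$ be skew-symmetric, and let $R=I+X+O(\varepsilon^6)$ be orthogonal. Put $\mathbf y=-\mathbf u(Z_1)R$, $G=Z_1^TZ_1$, and*
$$D=\beta\pi^2p+\theta\cot\theta\operatorname{tr}G+(\lambda-\kappa)\|G\|^2,\qquad F(J)=\frac\kappa4\|[J,G]\|^2-2\theta\langle J,X\rangle .$$
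*Then*
$$d_\beta^2(\mathbf x,\mathbf y)=D+\min_{\mathcal J}F+O(\varepsilon^6).$$
*Moreover, for every shortest geodesic $Y$ there is $J\in\mathcal J$ with*
$$F(J)\le\min_{\mathcal J} F+O(\varepsilon^6),\qquad\mathbf x^TY'(0)=-\pi J+O(\varepsilon),\qquad Y(1/2)=-\mathbf xJ+O(\sqrt\varepsilon).$$

*Proof* **Step 1: a family of curves.** Call a curve $\bar Y$ *horizontal* if $\bar Y^T\bar Y'=0$. For such a curve and any curve $\rho$ in $\mathbf{SO}(p)$,
$$\|(\bar Y\rho)'\|_\beta^2=\|\bar Y'\|^2+\beta\|\rho'\|^2. \tag{7}$$

Let $Z(t)$ run from $0$ to $Z_1$, with $|Z|:=(\int\|Z'\|^2)^{1/2}$ small. Note that $\|Z(t)\|\le|Z|$. Write $\mathbf u=\mathbf u(Z(t))$ and $\omega=\mathbf u^T\mathbf u'$. Solve $P'=-\omega P$ with $P(0)=I$, so that $\mathbf uP$ is horizontal. Let $\Phi$ be the principal logarithm of $P(1)^TR$.

For $J\in\mathcal J$, the curve
$$\mathbf u(Z(t))\,P(t)\,e^{t\Phi}e^{-\pi tJ} \tag{8}$$
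joins $\mathbf x$ to $\mathbf y$. By (7), its energy is
$$\mathcal E(Z,J)=\int\big(\|Z'\|^2+\|C'\|^2-\|\omega\|^2\big)+\beta\|\Phi-\pi J\|^2. \tag{9}$$

**Step 2: expansion of the energy.** Put $S=Z^TZ$ and $\omega_2=\operatorname{sk}(Z^TZ')$. Since $\omega$ is skew-symmetric, $\omega=\omega_2+\frac12[C,C']$. The power series for $C$ gives
$$C'=-\tfrac12S'+O(\|Z\|^3\|Z'\|),\qquad\omega=\omega_2+\tfrac18[S,S']+O(\|Z\|^5\|Z'\|).$$
Iterating $(P^T)'=P^T\omega$ and expanding the logarithm gives
$$\Phi=\int\big(\omega_2+\tfrac18[S,S']\big)+\tfrac12\iint_{t_1<t_2}[\omega_2(t_1),\omega_2(t_2)]+X+O(|Z|^6+\varepsilon^6).$$
Substituting in (9), we obtain
$$\mathcal E(Z,J)=\beta\pi^2p+q(Z)+r(Z)-2\theta\langle J,X\rangle+O(|Z|^6+\varepsilon^6), \tag{10}$$
where the quadratic and quartic parts are
$$q(Z)=\int\big(\|Z'\|^2-2\theta\langle ZJ,Z'\rangle\big),$$
$$\begin{aligned}r(Z)={}&\int\Big(\tfrac14\|S'\|^2-\|\omega_2\|^2-\tfrac\theta4\langle J,[S,S']\rangle\Big)+\beta\Big\|\int\omega_2\Big\|^2\\&-\theta\iint_{t_1<t_2}\langle J,[\omega_2(t_1),\omega_2(t_2)]\rangle .\end{aligned}$$

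**Step 3: minimization over $Z$.** Let $U(t)=e^{\theta(t-1)J}$ and write $Z=\tilde ZU$. Then
$$q(Z)=\int\big(\|\tilde Z'\|^2-\theta^2\|\tilde Z\|^2\big).$$
The stationary path with the given endpoints is $Z_J=sZ_1U$. It satisfies $|Z_J|=O(\varepsilon)$ and $q(Z_J)=\theta\cot\theta\operatorname{tr}G$.

Suppose $V=\tilde VU$ vanishes at both endpoints. Wirtinger's inequality gives $q(V)\ge(1-\beta^2)|\tilde V|^2$ and $|V|\le(1+\beta)|\tilde V|$. Hence
$$q(Z_J+V)=q(Z_J)+q(V)\ge q(Z_J)+\frac{1-\beta}{1+\beta}|V|^2 .$$
Since $r$ comes from a bounded four-linear form,
$$r(Z_J+V)=r(Z_J)+O(\varepsilon^3|V|+|V|^4).$$
For $|V|=O(\sqrt\varepsilon)$, the positive quadratic term absorbs the terms in $|V|^4$ and $|V|^6$. Completing the square in (10) gives
$$\mathcal E(Z,J)\ge\mathcal E(Z_J,J)-O(\varepsilon^6)\qquad\text{whenever }|Z|=O(\sqrt\varepsilon). \tag{11}$$

To evaluate $r(Z_J)$, split $G=G_++G_-$, where $G_\pm=(G\pm J^TGJ)/2$. The part $G_+$ commutes with $J$ and $G_-$ anticommutes with it. Put $L=U^TG_-U$, so that $L'=2\theta LJ$. The matrices $G_+$, $L$ and $LJ$ are symmetric and mutually orthogonal. Along $Z_J$,
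$$S=s^2(G_++L),\qquad S'=2ss'(G_++L)+2\theta s^2LJ,\qquad\omega_2=\theta s^2G_+J .$$
In particular, the double integral in $r$ vanishes. Also $[L,LJ]=2L^2J$, while $[G_+,LJ]$ anticommutes with $J$ and is therefore orthogonal to it. Thus
$$\tfrac14\|S'\|^2=s^2s'^2\|G\|^2+\theta^2s^4\|G_-\|^2,\qquad\tfrac\theta4\langle J,[S,S']\rangle=\theta^2s^4\|G_-\|^2 .$$
Using $\|[J,G]\|=2\|G_-\|$, we find
$$r(Z_J)=\lambda\|G\|^2-\kappa\|G_+\|^2=(\lambda-\kappa)\|G\|^2+\tfrac\kappa4\|[J,G]\|^2 .$$
Consequently, for every $J\in\mathcal J$,
$$d_\beta^2(\mathbf x,\mathbf y)\le\mathcal E(Z_J,J)=D+F(J)+O(\varepsilon^6). \tag{12}$$

**Step 4: every shortest geodesic has the form (8).** Let $Y$ be a shortest geodesic. Solve $\rho'=\rho\,Y^TY'$ with $\rho(0)=I$. Then $\bar Y=Y\rho^T$ is horizontal. By (7), $\rho$ minimizes energy in $\mathbf{SO}(p)$ between its endpoints. Therefore $\rho=e^{tA}$, where $A$ is skew-symmetric with spectrum in $i[-\pi,\pi]$.

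Since $\mathbf y=-\mathbf x+O(\varepsilon)$, each column of $Y$ travels at least $\pi-O(\varepsilon)$ on the unit sphere. Hence
$$\int\|\bar Y'\|^2+\|A\|^2\ge\pi^2p-O(\varepsilon).$$
On the other hand, (7) and (12) give
$$\int\|\bar Y'\|^2+\beta\|A\|^2\le\beta\pi^2p+O(\varepsilon^2).$$
Subtracting $\beta$ times the first inequality from the second yields $(1-\beta)\int\|\bar Y'\|^2=O(\varepsilon)$.

Thus $\bar Y$ stays within $O(\sqrt\varepsilon)$ of $\mathbf x$, and $\bar Y=\mathbf u(Z)P$ with $P'=-\omega P$. Since $\|\bar Y'\|^2=\|Z'\|^2(1+O(\|Z\|^2))$, we have $|Z|=O(\sqrt\varepsilon)$. Uniqueness of the polar decomposition at $t=1$ gives $Z(1)=Z_1$ and $e^A=-e^\Phi$, with $\Phi=O(\varepsilon)$.

In particular $A$ is invertible. The matrix $J=-A(-A^2)^{-1/2}$ lies in $\mathcal J$ and commutes with $A$. The matrix $A+\pi J$ has spectrum in $i(-\pi,\pi)$ and exponential $e^\Phi$, so it equals $\Phi$. Hence $Y$ is the curve (8).

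Now (11) and (12) give the distance formula and the bound on $F(J)$. The remaining claims follow from $\mathbf x^TY'(0)=A=\Phi-\pi J$ and $e^{-\pi J/2}=-J$. □

We next encode a graph in $F$. Take a simple graph with vertices $1,\dots,m$ and $e$ edges, and let $p=2m$. We divide matrices into $2\times2$ blocks. Let $W$ have block $I_2$ in position $(i,j)$ when $ij$ is an edge, and zero otherwise. Then $\|W\|^2=4e$. Let $H=\operatorname{diag}(g_iI_2)$, where $g_i=O(1)$ and $|g_i-g_j|\ge1$ for $i\ne j$.

For $\sigma\in\{\pm1\}^m$, let $\nu(\sigma)$ count the edges with $\sigma_i=\sigma_j$, and put
$$J_\sigma=\operatorname{diag}(\sigma_iJ_2),\qquad J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

**Lemma 2** *For small $\eta>0$, let $\psi(J)=\|[J,H]-\eta W\|^2$.*

*(a) For each $\sigma$ there is $J\in\mathcal J$ with $\psi(J)=4\eta^2\nu(\sigma)+O(\eta^3)$.*

*(b) If $J\in\mathcal J$ and $\psi(J)=O(\eta^2)$, then for some $\sigma$ we have $J=J_\sigma+O(\eta)$ and $\psi(J)\ge4\eta^2\nu(\sigma)-O(\eta^3)$.*

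*Proof* The $(i,j)$ block of $[J,H]$ is $(g_j-g_i)J_{ij}$.

(a) Let $K_{ij}=\eta I_2/(g_j-g_i)$ on edges with $\sigma_i\ne\sigma_j$, and let the other blocks of $K$ vanish. Then $K$ is skew-symmetric and anticommutes with $J_\sigma$. So $L=J_\sigma K/2$ is skew-symmetric and $[L,J_\sigma]=K$. Take
$$J=e^LJ_\sigma e^{-L}=J_\sigma+K+O(\eta^2).$$
Up to $O(\eta^2)$, the matrix $[J,H]-\eta W$ has two blocks $-\eta I_2$ for each uncut edge and vanishes elsewhere.

(b) Let $K$ be the part of $J$ off the diagonal blocks. Then $\|K\|\le\|[J,H]\|=O(\eta)$. Each diagonal block of $J$ is a multiple of $J_2$, and the columns of $J$ have unit length. Hence $J=J_\sigma+K+O(\eta^2)$ for some $\sigma$.

From $J^2=-I$ we get $J_\sigma K+KJ_\sigma=O(\eta^2)$. If $\sigma_i=\sigma_j$, this says $J_2K_{ij}+K_{ij}J_2=O(\eta^2)$. Multiplying by $J_2^T$ and taking the trace gives $\operatorname{tr}K_{ij}=O(\eta^2)$.

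Each of the two blocks of $[J,H]-\eta W$ belonging to an uncut edge therefore has trace $-2\eta+O(\eta^2)$. Its squared norm is at least $2\eta^2-O(\eta^3)$. □

**The reduction.** Computing the size $\mu=e-\min\nu$ of a maximum cut is NP-hard (Garey et al. 1976). Let $\tau=n^{-c_0}$, where $c_0$ is a sufficiently large integer depending only on $\beta$. Put $\varepsilon=\tau^2$ and $t_i=i\varepsilon/2$ for $i=1,\dots,m$. Define
$$Z_1=\operatorname{diag}\Big(\frac{2t_i}{1+t_i^2}I_2\Big),\qquad H=\varepsilon^{-2}Z_1^2,$$
$$X=\varepsilon^4\tau[W,H],\qquad R=(I+X/2)(I-X/2)^{-1}.$$
Here $g_i=i^2+O(\varepsilon^2)$, so both lemmas apply. The upper block of $\mathbf u(Z_1)$ is diagonal with entries $(1-t_i^2)/(1+t_i^2)$. Thus $\mathbf y=-\mathbf u(Z_1)R$ is a rational point of $\mathbf V_{2p,p}$, computable in polynomial time.

Set $\eta=4\theta\tau/\kappa$. Since $\langle J,[W,H]\rangle=\langle[J,H],W\rangle$, completing the square gives
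$$F(J)=\frac{\kappa\varepsilon^4}{4}\big(\psi(J)-4\eta^2e\big). \tag{13}$$
By Lemma 2, $\min\psi=4\eta^2(e-\mu)+O(\eta^3)$. Lemma 1 now yields
$$d_\beta^2(\mathbf x,\mathbf y)=D-\frac{16\theta^2}{\kappa}\,\tau^{10}\mu+O(\tau^{11}). \tag{14}$$
In particular $d_\beta<4\sqrt p$. The constants $\lambda,\kappa$ are elementary functions of $\theta$, so $D$ can be evaluated to within $\tau^{11}$ in polynomial time. An approximation of $d_\beta$ to within $\tau^{11}$ then determines $\mu$ up to $O(\tau)$, hence exactly. This proves part 1.

Finally, let $Y$ be any shortest geodesic and take $J$ from Lemma 1. By (13), $\psi(J)\le\min\psi+O(\tau^4)$. Lemma 2(b) gives $J=J_\sigma+O(\tau)$ with $\nu(\sigma)\le e-\mu+O(\tau)$. As $\nu$ is an integer, $\sigma$ is a maximum cut.

The $(2i,2i-1)$ entries of $Y'(0)$ and $Y(1/2)$ are $-\pi\sigma_i+O(\tau)$ and $-\sigma_i+O(\tau)$, respectively. An error of $1/2$ leaves their signs unchanged. This proves parts 2 and 3. □

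### Proof of Theorem 3

**Convexity.** Pairs with the same product $\mathbf x^T\mathbf y$ have the same Gram matrix, so they differ by an orthogonal map. By (2), a geodesic stays in the span of the columns of $\mathbf x$ and $\Delta$, which has dimension at most $2p$. Hence the distance depends only on $\mathbf x^T\mathbf y$, and not on $n\ge2p$.

Given two shortest geodesics $Y_0,Y_1$ and $0\le\alpha\le1$, form the curve
$$Y=\begin{bmatrix}\sqrt{1-\alpha}\,Y_0\\ \sqrt\alpha\,Y_1\end{bmatrix}\quad\text{in }\mathbf V_{2n,p}.$$
Each of $Y(0)^TY(1)$, $\|Y'\|^2$ and $Y^TY'$ is the corresponding convex combination for $Y_0$ and $Y_1$. By (1) and $\beta\ge1$, the energy of $Y$ is at most the convex combination of their energies. This proves part 1.

For part 2, let $N$ exceed a sufficiently large power of $n$, and write $d=d_\beta(\mathbf x,\mathbf y)$. The implied constants below are independent of $N$.

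**Value of the program.** Moving $\mathbf x$ to $\mathbf y$ by a one-parameter rotation group shows that $d=O(1)$. Also, two frames $\mathbf a$ and $\mathbf b=\mathbf a+V$ with $\|V\|\le1$ are joined by the curve $(\mathbf a+tV)(I-t(1-t)V^TV)^{-1/2}$. Hence
$$d_\beta(\mathbf a,\mathbf b)=O(\|\mathbf a-\mathbf b\|). \tag{15}$$

The summand in (5) is $c(\mathbf y_i,\mathbf y_{i+1})$, where
$$c(\mathbf a,\mathbf b)=\|\mathbf b-\mathbf a\|^2+(\beta-1)\|\operatorname{sk}(\mathbf a^T\mathbf b)\|^2 .$$
Put $\xi=1-1/N$. By (15), the frames $\begin{bmatrix}\mathbf x\\0\end{bmatrix}$ and $\begin{bmatrix}\xi\mathbf y\\ \sqrt{1-\xi^2}\,I\end{bmatrix}$ are joined by a geodesic $Y$ of length $\ell\le d+O(N^{-1/2})$. Its samples $Y(i/N)$ have a Gram matrix satisfying (6).

On the $i$-th interval, $\operatorname{sk}(Y(i/N)^TY')=Y^TY'+O(1/N)$. Integrating and using (1) gives $\sqrt c\le\ell/N+O(N^{-2})$ for consecutive samples. The matrix found in Step 1 of Fig. 1 therefore satisfies
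$$E(\Gamma)\le d^2+O(N^{-1/2}). \tag{16}$$

**Recovering a geodesic.** Factor $\Gamma_{ij}=\mathbf y_i^T\mathbf y_j$ with $\mathbf y_i\in\mathbf V_{(N+1)p,p}$. Put $V_i=\mathbf y_{i+1}-\mathbf y_i$ and $\delta_i=\|V_i\|$. By (16), $\sum_i\delta_i^2=O(1/N)$.

We use an approximate form of the discrete Noether theorem (Marsden and West 2001). Define skew-symmetric matrices $\Omega_i,A_i$ by requiring, for all skew-symmetric $L,K$, that
$$\frac d{dt}\Big|_{t=0}c(\mathbf y_i,e^{tL}\mathbf y_{i+1}e^{tK})=\langle\Omega_i,L\rangle+2\beta\langle A_i,K\rangle .$$
The gradient of $c$ in $\mathbf b$ is $2(\mathbf b-\mathbf a)+2(\beta-1)\mathbf a\operatorname{sk}(\mathbf a^T\mathbf b)$. The symmetric part of $\mathbf y_i^TV_i$ is $-V_i^TV_i/2$. It follows that
$$A_i=\mathbf y_i^TV_i+O(\delta_i^2),\qquad\Omega_i=V_i\mathbf y_i^T-\mathbf y_iV_i^T+2(\beta-1)\mathbf y_iA_i\mathbf y_i^T+O(\delta_i^2). \tag{17}$$
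These formulas imply
$$V_i=\Omega_i\mathbf y_i+(1-2\beta)\mathbf y_iA_i+O(\delta_i^2), \tag{18}$$
$$c(\mathbf y_i,\mathbf y_{i+1})=\tfrac12\|\Omega_i\|^2+\beta(1-2\beta)\|A_i\|^2+O(\delta_i^3). \tag{19}$$

For $0<i<N$, replace $\mathbf y_i$ alone by $e^{tL}\mathbf y_ie^{tK}$, with $\|L\|,\|K\|\le1$. This preserves (6). Since $c$ is unchanged when both arguments are transformed in this way, the derivative of $E$ at $t=0$ is
$$N\big(\langle\Omega_{i-1}-\Omega_i,L\rangle+2\beta\langle A_{i-1}-A_i,K\rangle\big).$$
The second derivative is $O(N)$ for all $t$, and $E$ cannot decrease by more than $N^{-5}$. The first derivative is therefore $O(N^{-2})$. Consecutive $\Omega_i$, and consecutive $A_i$, thus differ by $O(N^{-3})$. Summing gives
$$\Omega_i=\Omega_0+O(N^{-2}),\qquad A_i=A_0+O(N^{-2}). \tag{20}$$

All $\delta_i$ are small, so (17) and (18) make $\delta_i$ comparable to $\|\Omega_i\|+\|A_i\|$. At least one $\delta_i$ is $O(1/N)$, and by (20) they all are. Now (18) gives
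$$\mathbf y_{i+1}=e^{\Omega_0}\mathbf y_ie^{(1-2\beta)A_0}+O(N^{-2}).$$
Multiplication by orthogonal matrices preserves the norm, so the errors only add:
$$\mathbf y_N=e^{N\Omega_0}\mathbf y_0e^{(1-2\beta)NA_0}+O(1/N). \tag{21}$$

Consider the tangent
$$\Delta_0=N\big(\mathbf y_0\operatorname{sk}\Gamma_{01}+(I-\mathbf y_0\mathbf y_0^T)\mathbf y_1\big)=NV_0+O(1/N).$$
Comparing (2) with (17) and (21) gives $\exp_{\mathbf y_0}(\Delta_0)=\mathbf y_N+O(1/N)$. By (19) and (20), the summands of (5) agree up to $O(N^{-3})$. Hence
$$\|\Delta_0\|_\beta^2=E(\Gamma)+O(1/N). \tag{22}$$

**Returning to $\mathbb R^n$.** The pair $(\mathbf x,\mathbf xA+\mathbf qB)$ in Fig. 1 has the same Gram matrix as $(\mathbf y_0,\Delta_0)$. Therefore
$$\mathbf x^T\mathbf z=\Gamma_{0N}+O(1/N)=\mathbf x^T\mathbf y+O(1/N).$$
The components of $\mathbf z$ and $\mathbf y$ orthogonal to $\mathbf x$ then have Gram matrices differing by $O(1/N)$. The square roots of these Gram matrices differ by $O(N^{-1/2})$. Matching the polar factors gives an orthogonal $T$ with $T\mathbf x=\mathbf x$ and $\|T\mathbf z-\mathbf y\|=O(N^{-1/2})$.

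The output thus satisfies $\|\exp_{\mathbf x}(\Delta)-\mathbf y\|=O(N^{-1/2})$. By (15), (16) and (22),
$$d-O(N^{-1/2})\le\|\Delta\|_\beta\le d+O(N^{-1/4}).$$
A value of $N$ polynomial in $n/\epsilon$ gives the required accuracy.

**Running time.** The ellipsoid method minimizes a convex function over a convex body to accuracy $\delta$, given evaluation and membership oracles and explicit inner and outer balls. Its running time is polynomial in the encoding length and $\log(1/\delta)$ (Grötschel et al. 1988, Sect. 4.3).

Use the free entries of $\Gamma$ as coordinates. They lie in $[-1,1]$. Setting them all to zero gives a matrix with least eigenvalue at least $1/N$, so the feasible set contains the ball of radius $1/(2N)$ about the origin. A slight contraction toward the origin makes an approximate solution exactly feasible. Thus Step 1 takes polynomial time.

The remaining steps are standard matrix computations, and Step 4 needs only a nearly optimal value. The map (2) is Lipschitz in $\Delta$ with constant $O(1)$, so inverse polynomial precision suffices throughout. □
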